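# SHARP SHIFT COUNTS FOR FOURIER COIL-SENSITIVITY ENCODING IN HOMOGENEOUS MEDIA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fourier-dual Gaussian MRI reconstruction writes each coil sensitivity as a sum of $L$ sinusoids and evaluates the object spectrum at $L$ shifted positions per sample. We determine how small $L$ can be. The setting is a spherical field of view in a homogeneous medium, and any fixed coil that does not enclose it and has nonzero sensitivity. Results are asymptotic in the target error $\varepsilon=e^{-n}$, with constants depending on the coil.

(i) If the coefficients are polynomially bounded in $1/\varepsilon$, order $n^3$ real shifts are necessary and sufficient, even when the shifts are optimized for that coil. (ii) For Biot–Savart sensitivities and an $\ell_1$ coefficient budget $B\ge n^3$, the optimal count has order $n^2+n^4/\log(B/\varepsilon)$. (iii) In a conducting medium, order $n^3/\log n$ real shifts remain necessary, and are sufficient, with unrestricted coefficients. (iv) The Gaussian spectrum can also be evaluated at complex shifts, for which the optimal count has order $n^2$.

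The cubic lower bound and the quadratic construction both carry over to the Gaussian forward model, for sufficiently narrow primitives centered away from the boundary. The main tool is a determinant estimate for the Laplacian on the span of the sinusoids.

## 1 INTRODUCTION

### 1.1 Coil Encoding by Spectral Shifts

A coil with sensitivity $s$ observes an object $\rho$ in the field of view $\Omega$ through

$$y(k)=\int_\Omega s(r)\rho(r)e^{-i2\pi k\cdot r}\,dr. \tag{1}$$

Anonymous (2026) represents $\rho$ by $N_g$ integral-parameterized Gaussians, with spectrum

$$\widehat\rho(k)=\sum_{j=1}^{N_g}w_j\exp\left[-i2\pi k^\top\mu_j-2\pi^2k^\top\Sigma_jk\right]. \tag{2}$$

Replacing $s$ by a sum of exponentials $u$ gives a closed-form prediction:

$$u(r)=\sum_{\ell=1}^L\beta_\ell e^{i\xi_\ell\cdot r},\qquad y^{\rm pred}(k)=\sum_{\ell=1}^L\beta_\ell\,\widehat\rho\left(k-\frac{\xi_\ell}{2\pi}\right). \tag{3}$$

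All coils share the shifts $\xi_\ell$, so one sample takes $LN_g$ Gaussian evaluations. That work places $L=125$ real shifts on a lattice. We ask how much any other placement could save at a given accuracy.

### 1.2 Exponential Representations and Related Work

The sinusoidal coil model comes from Guerquin-Kern et al. (2012). Zhu & Valkonen (2018) use the Helmholtz equation to expand sensitivities in spherical waves. There are only $O(n^2)$ such waves up to degree $n$, but they do not act as spectral shifts.

Fast summation methods use both real and complex frequencies. Ewald-type expansions of the Coulomb kernel use order $\log^3(1/\varepsilon)$ real frequencies (Jiang & Greengard, 2023). The fast multipole method of Greengard & Rokhlin (1997) uses order $\log^2(1/\varepsilon)$ complex ones. Our upper bounds of these two orders adapt those classical ideas.

For a real wavenumber $\kappa$, approximation by plane waves with $|\xi|=\kappa$ is analyzed by Moiola et al. (2011). The closest negative results are those of Parolin et al. (2023) and Galante et al. (2025). They prove that such waves require exponentially large coefficients for some Helmholtz solutions, whereas evanescent waves give stable integral representations. Their obstruction concerns frequencies on one sphere. The shifts in Eq. (3) may lie anywhere in $\mathbb R^3$, so stable approximation is possible, and the question becomes its cost.

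### 1.3 Contributions and Paper Organization

**Lower bounds for arbitrary real shifts.** Our main contribution is a set of lower bounds that need no lattice, separation or bandwidth assumption. They hold for each admissible coil individually (Appendix B).

**A matching construction.** Shifts on concentric spheres attain the trade-off between the number of shifts and the size of their coefficients (Appendix C).

**Consequences for Gaussian reconstruction.** Complex shifts save a factor of order $\log(1/\varepsilon)$ over all real shifts with polynomially bounded coefficients. The saving survives the infinite support of narrow interior primitives (Appendix D).

Section 2 gives the setting and the proof ideas. Section 3 states the results.

## 2 METHODS

### 2.1 Shift Models and Coefficient Mass

Let $\Omega_R$ be the closed ball of radius $R$ about the origin, and let $\Omega=\Omega_1$. Fix $\lambda=\kappa^2\in\mathbb C$, with $\operatorname{Im}\kappa>0$ or $\kappa\ge0$, and put $G_\lambda(r)=e^{i\kappa|r|}/(4\pi|r|)$. The value $\lambda=0$ gives the Biot–Savart model, $\lambda>0$ a lossless medium, and nonreal $\lambda$ a conducting medium. We use two assumptions.

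- (A1) *Homogeneous medium.* $(\Delta+\lambda)s=0$ near $\Omega_R$ for some $R>1$.
- (A2) *Non-enclosing coil.* $s=G_\lambda*f$ for a compactly supported distribution $f$. The ball $\Omega$ lies in the unbounded component of $\mathbb R^3\setminus\operatorname{supp}f$, and $s\not\equiv0$ on $\Omega$.

Assumption (A2) implies (A1). It covers wire loops outside $\Omega$, where $f$ is a linear combination of components of the curl of the current.

A *model* is a sum $u$ as in Eq. (3), with distinct $\xi_\ell\in\mathbb C^3$. Its *error* is $\sup_\Omega|u-s|$ and its *mass* is

$$\sum_{\ell}|\beta_\ell|\,e^{|\operatorname{Im}\xi_\ell|},$$

the sum of the maxima of its terms on $\Omega$. Let $L_{\mathbb R}(\varepsilon,B)$ and $L_{\mathbb C}(\varepsilon,B)$ be the fewest real and complex shifts, respectively, that give error at most $\varepsilon$ with mass at most $B$. Throughout,

$$n=\log(1/\varepsilon),\qquad b=\log(B/\varepsilon).$$

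A relative perturbation $e^{-b}$ of every term changes $u$ by at most $\varepsilon$ on $\Omega$. Thus $b$ measures the working precision.

### 2.2 Placing the Shifts

An exponential solves the field equation exactly when $\xi\cdot\xi=\lambda$, where the dot product is bilinear. This quadric has complex dimension two, which leads to $O(n^2)$ complex shifts.

Its real points form a sphere, a single point or the empty set. To use real shifts, we embed $s$ in a family of solutions $s_t$ of $(\Delta+t)s_t=0$ and extrapolate to $t=\lambda$ from positive values of $t$. Each value costs one sphere of $O(n^2)$ shifts. Smaller spheres make extrapolation more accurate but increase the mass.

### 2.3 A Determinant Obstruction

The span $V$ of the exponentials is invariant under differentiation and convolution. If it approximates $s$, it therefore approximates the derivatives of $s$ up to order $cn$. These supply order $n^2$ independent directions in which $\Delta+\lambda$ is as small as $e^{-cn}$. A normalized determinant of $\Delta+\lambda$ on $V$ is then at most $e^{-cn^3}$.

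The same determinant is a product of $L$ explicit eigenvalues, one per shift. Lower bounds on these eigenvalues force $L$ to be large.

## 3 RESULTS

### 3.1 Optimal Number of Shifts

We write $\asymp$ for equality up to positive factors that depend only on the coil and on $\lambda$.

**Theorem 1.** *Assume (A2). There are $c,C>0$ such that Table 1 holds for all sufficiently small $\varepsilon$, uniformly in $B\in[n^3,\infty]$.*

*The lower bounds also hold for the mean absolute error on $\Omega$. The upper bounds need only (A1), and one set of shifts serves any family of such sensitivities that is uniformly bounded on $\Omega_R$.*

Table 1: Fewest shifts for error $\varepsilon=e^{-n}$ and mass $B$. Here $b=\log(B/\varepsilon)$, and $n^4/b=0$ when $B=\infty$.

| Shifts | Medium | Range of $b$ | Optimal count |
|---|---|---|---|
| Complex | any $\lambda$ | all | $L_{\mathbb C}\asymp n^2$ |
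| Real | $\lambda=0$ | all | $L_{\mathbb R}\asymp n^2+n^4/b$ |
| Real | $\lambda\notin[0,\infty)$ | all | $L_{\mathbb R}\asymp n^3/\log n+n^4/b$ |
| Real | $\lambda>0$ | $b\le cn\log n$ | $L_{\mathbb R}\asymp n^4/b$ |
| Real | $\lambda>0$ | $b\ge Cn\log n$ | $L_{\mathbb R}\asymp n^2$ |

For $B=\varepsilon^{-A}$ with fixed $A>0$, every medium gives $L_{\mathbb R}\asymp n^3$. A lattice attains this order (Proposition 4), so learning real shift positions can then gain only a constant factor. For a Biot–Savart coil, reaching $O(n^2)$ real shifts requires mass at least $e^{cn^2}$. In a conducting medium, no mass is sufficient.

### 3.2 The Gaussian Forward Model

Eq. (2) is an entire function of $k$, so Eq. (3) applies unchanged to complex shifts.

**Theorem 2.** *Assume (A2). There is $c>0$ such that, with $\sigma_\varepsilon^2=c/n$, the following hold for sufficiently small $\varepsilon$.*

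1. *A model with $O(n^2)$ complex shifts and mass $O(n^2)$ satisfies*
$$\sup_{k\in\mathbb R^3}|y^{\rm pred}(k)-y(k)|\le\varepsilon\sum_j|w_j|$$
*for every mixture with centers in $\Omega_{1/2}$ and principal standard deviations at most $\sigma_\varepsilon$.*
2. *Fix $A>0$ and let $0<\sigma\le\sigma_\varepsilon$. Suppose a model with real shifts and mass at most $\varepsilon^{-A}$ satisfies $|y^{\rm pred}(0)-y(0)|\le\varepsilon$ for every single primitive with $w=1$, $\Sigma=\sigma^2I$ and $\mu\in\Omega_{1/2}$. Then $L\ge c_An^3$, for a constant $c_A>0$ and $\varepsilon$ small enough in terms of $A$.*

The obstruction is thus present for one isotropic primitive of unknown position and one $k$-space sample.

### 3.3 Component Analysis

**Size of the imaginary parts.** Moving the shifts slightly off the real space does not help.

**Theorem 3.** *Assume (A2) and fix $A>0$. There is $c_A>0$ such that, for small $\varepsilon$, every model with error at most $\varepsilon$, mass at most $\varepsilon^{-A}$ and $\max_\ell|\operatorname{Im}\xi_\ell|\le c_An$ has $L\ge c_An^3$.*

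**Gaussian coil models.** At the accuracy of its experiments, Anonymous (2026) finds real sinusoids more economical than isotropic Gaussians as a coil model. With polynomially bounded coefficients, the ranking reverses as $\varepsilon\to0$.

**Theorem 4.** *The Biot–Savart sensitivity of a real-analytic closed wire disjoint from $\Omega$ is within $\varepsilon$ on $\Omega$ of a sum of $O(n^2)$ isotropic Gaussians. The magnitudes of their peak amplitudes sum to at most $\varepsilon^{-O(1)}$.*

## 4 DISCUSSION

**Assumptions.** The non-enclosure condition cannot simply be dropped. Let $\chi$ be a cutoff equal to one near $\Omega$, and let $\xi\cdot\xi=\lambda$. The enclosing source $f=-(\Delta+\lambda)(\chi e^{i\xi\cdot r})$ produces a single exponential on $\Omega$. Heterogeneous tissue is not covered.

**Scope of the bounds.** The constants are not optimized, and we report no experiments. The theorems do not identify the best dictionary at $L=125$ or account for calibration noise. They count shifts, and do not exclude algorithms that share arithmetic between shifts. For $\lambda>0$, the drop from order $n^3/\log n$ to order $n^2$ is located only up to a constant factor in $b$.

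**Beyond MRI.** Taking $f$ to be a point mass gives the Coulomb, Yukawa and Helmholtz kernels. The cubic mode count of real plane-wave expansions with polynomial mass is therefore necessary even for one fixed, well-separated source.

**Summary.** At polynomial mass, real Fourier coil encoding costs order $\log^3(1/\varepsilon)$ shifts. Complex shifts reduce this to order $\log^2(1/\varepsilon)$, and no shift model does better.

## 5 AI USE STATEMENT

This manuscript and its proofs were produced by an AI system and have not been independently reviewed.

# APPENDIX

## A Notation and Classical Tools

Constants $c,C>0$ may change between lines and never depend on $\varepsilon$, $B$ or the model. We always take $\varepsilon$ sufficiently small. The norm $|\xi|$ is Hermitian, and $\mathcal Fg(\xi)=\int g(r)e^{-i\xi\cdot r}dr$. We use four published results.

- **(F1) Division** (Hörmander, 1990, Theorem 7.3.2). Let $f$ be a compactly supported distribution. If $\mathcal Ff(\xi)/(\lambda-\xi\cdot\xi)$ is entire, then $f=(\Delta+\lambda)g$ for a compactly supported distribution $g$.
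- **(F2) Two-constants theorem** (Klimek, 1991, Chapter 4, applied to a real ball, which is not pluripolar). Let $W\subset\mathbb C^3$ be bounded, open and connected, $E\subset W\cap\mathbb R^3$ a ball, and $K\subset W$ compact. There is $\theta\in(0,1)$ such that $\sup_K|v|\le(\sup_E|v|)^\theta(\sup_W|v|)^{1-\theta}$ for all bounded holomorphic $v$ on $W$.
- **(F3) Mahler's inequality** (Mahler, 1962). For a polynomial $P$ in two variables with partial degrees $d_1,d_2$, the $\ell_1$ norm $\|P\|$ of its coefficients is at most $2^{d_1+d_2}$ times the geometric mean of $|P|$ on the unit torus.
- **(F4) Turán's lemma** (see Nazarov, 1994). If $p$ is a sum of at most $L$ exponentials with real frequencies and $E\subset I$ are intervals, then $\sup_I|p|\le(C|I|/|E|)^{L-1}\sup_E|p|$, with $C$ absolute.

The normalized spherical Bessel functions are

$$\varphi_j(z)=\sum_{p\ge0}\frac{(-z)^p}{\prod_{q=1}^p2q(2j+2q+1)}.$$

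They satisfy $|\varphi_j(z)|\le e^{\sqrt{|z|}}$, and $\varphi_j(z)\to1$ as $j\to\infty$. If $(\Delta+\lambda)v=0$ on a ball of radius $h$ about $r$, the mean of $v$ over its boundary is $\varphi_0(\lambda h^2)v(r)$.

We also use Ehrenpreis's mollifiers. Fix $h>0$ and a smooth radial probability density supported in $\Omega_{h/2}$. Convolve it with $N$ copies of itself, each contracted by the factor $N$ and renormalized. The result $\psi_N$ is a radial probability density supported in $\Omega_h$, and

$$\|\partial^\alpha\psi_N\|_\infty\le C(CN)^{|\alpha|}\quad(|\alpha|\le N),\qquad\|\partial^\alpha\psi_N\|_\infty\le C\quad(|\alpha|\le4). \tag{4}$$

For the first bound, put each derivative on a different contracted factor. For the second, put all derivatives on the uncontracted factor.

## B Lower Bounds

Assume (A2) throughout this appendix.

### B.1 One coil has many independent derivatives

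Let $\mathcal P_J$ be the span of the monomials $z_1^pz_2^q$ with $J\le p+q\le2J$. Its dimension is at least $J^2$. Write $P(\partial/J)=P(\partial_1/J,\partial_2/J)$. When $P$ is evaluated at a vector in $\mathbb C^3$, only the first two coordinates are used.

**Lemma 1.** *There is $C_1\ge1$ such that, for all $J\ge1$ and $P\in\mathcal P_J$,*

$$\|P(\partial/J)s\|_{L^2(\Omega_{1/4})}\ge e^{-C_1J}\|P\|.$$

*Proof.* Let $U$ be the unbounded component in (A2), and let $Q=\{\xi\in\mathbb C^3:\xi\cdot\xi=\lambda\}$. The function $s$ is real analytic on $U$, and $(\Delta+\lambda)s=-f$ on $\mathbb R^3$.

*Step 1: a nonzero entire function.* Suppose $\mathcal Ff=0$ on $Q$. The gradient of $\xi\cdot\xi$ vanishes only at the origin, so $\mathcal Ff/(\lambda-\xi\cdot\xi)$ is holomorphic away from the origin. It is then entire by Hartogs' theorem. By (F1), $s=G_\lambda*(\Delta+\lambda)g=-g$ has compact support. Analyticity gives $s=0$ on $U$, contradicting (A2). Hence $\mathcal Ff\not\equiv0$ on $Q$.

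For $z\in\mathbb C^2$ define

$$F(z)=\mathcal Ff(z,w)\,\mathcal Ff(z,-w),\qquad w^2=\lambda-z\cdot z.$$

The product is even in $w$, so $F$ is entire. The set $Q\cap\{\xi_1+i\xi_2\ne0\}$ is dense in $Q$. It is a connected complex manifold, with coordinates $(\xi_1+i\xi_2,\xi_3)\in(\mathbb C\setminus\{0\})\times\mathbb C$. Neither factor vanishes identically on it, so neither does their product. Fix $z_0$ with $F(z_0)\ne0$.

*Step 2: propagation of smallness.* Let $\|P\|=1$, $v=P(\partial/J)s$ and $\eta=\|v\|_{L^2(\Omega_{1/4})}$. Fix a smooth compactly supported $\chi$ that equals one near a ball containing $\operatorname{supp}f$. Choose a compact connected subset of $U$ containing $\Omega_{1/4}$ and $\operatorname{supp}\nabla\chi$.

The function $s$ extends holomorphically to a complex neighborhood of this set. Cauchy's estimates and $\alpha!\le(2J)^{|\alpha|}$ give $|v|\le e^{CJ}$ on a smaller fixed connected neighborhood. Interior elliptic estimates give $|v|\le C\eta$ on $\Omega_{1/8}$. By (F2) and Cauchy's estimates,

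$$|v|+|\nabla v|\le e^{CJ}\eta^\theta\quad\text{on }\operatorname{supp}\nabla\chi,$$

where $\theta$ is independent of $P$ and $J$.

Now take the Fourier transform of

$$(\Delta+\lambda)(\chi v)=-P(\partial/J)f+2\nabla\chi\cdot\nabla v+v\Delta\chi.$$

The transform of the left side vanishes on $Q$. Therefore

$$|P(i\xi/J)\,\mathcal Ff(\xi)|\le e^{C(J+|\xi|)}\eta^\theta\qquad(\xi\in Q). \tag{5}$$

*Step 3: removing the source.* Put $\widetilde P(t)=P(iz_0/J+it)$. For $t$ on the unit torus, multiply Eq. (5) at the two points $(z_0+Jt,\pm w)$ of $Q$. Both have norm at most $CJ$, so

$$|\widetilde P(t)|^2\,|F(z_0+Jt)|\le e^{CJ}\eta^{2\theta}.$$

By Jensen's inequality in each variable, the geometric mean of $|F(z_0+Jt)|$ is at least $|F(z_0)|$. Thus (F3) gives $\|\widetilde P\|\le e^{CJ}\eta^\theta$. Undoing the translation,

$$1=\|P\|\le(1+|z_0|)^{2J}\|\widetilde P\|\le e^{CJ}\eta^\theta.\qquad\square$$

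### B.2 From one model to a space of approximate solutions

Fix $h\le1/2$ so small that $|\varphi_0(\lambda|r|^2)-1|\le1/2$ on $\Omega_h$. Set

$$\psi=\psi_{2J+2},\qquad m=\int\psi(r)\varphi_0(\lambda|r|^2)\,dr,\qquad H_P=m^{-1}P(\partial/J)\psi.$$

Then $|m|\ge1/2$, and the mean value formula gives $H_P*s=P(\partial/J)s$ on $\Omega_{1/2}$. By Eq. (4), there is $C_2>0$ such that, for $\|P\|=1$,

$$|\Omega|\left(\|H_P\|_\infty+\|(\Delta+\lambda)H_P\|_\infty\right)\le e^{C_2J}. \tag{6}$$

From now on let $J=\lfloor n/(4C_1+4C_2)\rfloor$. Then $J\asymp n$, $J\le n$ and $e^{(C_1+C_2)J}\le\varepsilon^{-1/4}$.

Let $u$ be any model with mean absolute error at most $\varepsilon$ on $\Omega$. The function

$$u_P:=H_P*u=m^{-1}\sum_\ell\beta_\ell\,P(i\xi_\ell/J)\,\mathcal F\psi(\xi_\ell)\,e^{i\xi_\ell\cdot r} \tag{7}$$

is linear in $P$ and uses the same shifts as $u$.

**Lemma 2.** *For $P\in\mathcal P_J$ with $\|P\|=1$,*

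$$\|u_P\|_{L^2(\Omega_{1/4})}\ge\tfrac12\varepsilon^{1/4},\qquad\sup_{\Omega_{1/2}}|(\Delta+\lambda)u_P|\le\varepsilon^{3/4}.$$

*In particular, $L\ge J^2$, whatever the shifts and the mass.*

*Proof.* On $\Omega_{1/2}$ we have

$$u_P-P(\partial/J)s=H_P*(u-s),\qquad(\Delta+\lambda)u_P=\big((\Delta+\lambda)H_P\big)*(u-s).$$

By Eq. (6), both are at most $\varepsilon^{3/4}$ in modulus. Lemma 1 gives the lower bound. Hence $P\mapsto u_P$ is injective, and $L\ge\dim\mathcal P_J$. $\square$

This last step is a quantitative form of Sylvester's catalecticant rank argument. To go beyond $n^2$, we must use the positions of the shifts.

### B.3 The determinant inequality

Let $d(r)=\max(|r|-1/4,0)$. In the spirit of Agmon estimates, define

$$\|v\|_a^2=\int_{\mathbb R^3}|v(r)|^2e^{-2ad(r)}\,dr.$$

This norm dominates the $L^2(\Omega_{1/4})$ norm for every $a$.

**Lemma 3.** *Let $a\ge1$ and $a^2\ge|\lambda|$. Let $V$ be spanned by $L$ distinct exponentials with $|\operatorname{Im}\xi_\ell|<a$ and $t_\ell:=\xi_\ell\cdot\xi_\ell\ne\lambda$. Suppose that $\|(\Delta+\lambda)v\|_a\le\delta\|v\|_a$ on a $D$-dimensional subspace of $V$. Then*

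$$\sum_{\ell=1}^L\log\frac{4|t_\ell+2a^2|}{|t_\ell-\lambda|}\ \ge\ D\log\frac1\delta. \tag{8}$$

*Proof.* For $v\in V$, all integrands below decay exponentially. Integration by parts and $|\nabla d|\le1$ give

$$\operatorname{Re}\langle-\Delta v,v\rangle_a\ge\|\nabla v\|_a^2-2a\|\nabla v\|_a\|v\|_a\ge-a^2\|v\|_a^2.$$

So $2a^2-\Delta$ is invertible on $V$, and its inverse has norm at most $a^{-2}$. The operator

$$S=(2a^2-\Delta)^{-1}(-\Delta-\lambda)=I-(2a^2+\lambda)(2a^2-\Delta)^{-1}$$

therefore has norm at most $4$ on $V$, and at most $\delta$ on the given subspace. At least $D$ of its singular values are at most $\delta$, so $|\det S|\le4^L\delta^D$. Its eigenvalues are $(t_\ell-\lambda)/(t_\ell+2a^2)$. Taking logarithms gives Eq. (8). $\square$

### B.4 Bounded mass

**Proposition 1.** *Let $1\le B<\infty$ and $\tau=Je^{-2b/J}$, and suppose $\tau^2\ge4|\lambda|$. Any model with mean absolute error at most $\varepsilon$, mass at most $B$ and all $|\operatorname{Im}\xi_\ell|\le\tau/2$ has $L\ge cn^4/b$.*

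The condition on $\tau$ always holds for $\lambda=0$. For other $\lambda$ it holds when $b\le\frac14J\log J$, since then $\tau^2\ge J$. It therefore holds for $b\le cn\log n$.

*Proof.* Take $a=10b$ and $\|P\|=1$. Note that $\tau\le J\le n\le b$.

*Step 1: the exterior.* For $|y|\le1/2$, the mass bound gives $|u(r-y)|\le Be^{b|r|}$. By Eq. (6),

$$|(\Delta+\lambda)u_P(r)|\le\varepsilon^{-1/4}Be^{b|r|}\le e^{b+b|r|}.$$

For $|r|\ge1/2$ we have $|r|\le2d$ and $d\ge1/4$. After multiplication by $e^{-ad}$, the bound becomes at most $e^{b-8bd}$. Its $L^2$ norm over this region is at most $Ce^{-b}\le C\varepsilon$. Together with Lemma 2, this gives

$$\|(\Delta+\lambda)u_P\|_a\le C\varepsilon^{3/4}.$$

*Step 2: small shifts are negligible.* Let $|\xi_\ell|<\tau$. Every monomial of $P$ has degree at least $J$, so

$$|P(i\xi_\ell/J)|\le(\tau/J)^J=e^{-2b}.$$

Also $|\mathcal F\psi(\xi_\ell)|\le e^{|\operatorname{Im}\xi_\ell|/2}$ and $\|e^{i\xi_\ell\cdot r}\|_a\le Ce^{|\operatorname{Im}\xi_\ell|/4}$. These terms of Eq. (7) thus have total norm at most $CBe^{-2b}\le C\varepsilon^2$. Applying $\Delta+\lambda$ multiplies this bound by at most $J^2+|\lambda|$.

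Let $\widetilde u_P$ be $u_P$ with these terms deleted. Then

$$\|\widetilde u_P\|_a\ge\tfrac13\varepsilon^{1/4},\qquad\|(\Delta+\lambda)\widetilde u_P\|_a\le C\varepsilon^{3/4}.$$

The map $P\mapsto\widetilde u_P$ is linear and injective. Its image is a subspace as required in Lemma 3, within the span of the remaining exponentials, with $D\ge J^2$ and $\delta=\varepsilon^{1/3}$.

*Step 3: each remaining shift contributes little.* If $|\xi_\ell|\ge\tau$, then

$$\operatorname{Re}t_\ell=|\xi_\ell|^2-2|\operatorname{Im}\xi_\ell|^2\ge\tfrac12|\xi_\ell|^2,\qquad\text{so}\qquad|t_\ell-\lambda|\ge\tfrac14|\xi_\ell|^2.$$

Its term in Eq. (8) is at most

$$\log\left(16+32a^2/\tau^2\right)=\log\left(16+3200(b/J)^2e^{4b/J}\right)\le Cb/J.$$

Lemma 3 gives $CLb/J\ge J^2n/3$, which is the claim. $\square$

### B.5 Unrestricted mass

**Proposition 2.** *If $\lambda\notin[0,\infty)$, any model with real shifts and mean absolute error at most $\varepsilon$ has $L\ge cn^3/\log n$.*

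*Proof.* Let $\|P\|=1$ and $g=(\Delta+\lambda)u_P$. On each line through the origin, $g$ is a sum of at most $L$ exponentials with real frequencies. Lemma 2 and (F4) give

$$|g(r)|\le\varepsilon^{3/4}(C|r|)^L\le\varepsilon^{3/4}e^{C_3Ld(r)}\qquad(|r|\ge1/2).$$

With $a=C_3L+1+|\lambda|$, it follows that $\|g\|_a\le C\varepsilon^{3/4}$. So Lemma 3 applies with $D\ge J^2$ and $\delta=\varepsilon^{1/3}$.

For all $t\ge0$ we have $|t-\lambda|\ge c(1+t)$. Each term in Eq. (8) is therefore at most $\log(Ca^2)$. Hence $L\log(CL)\ge cn^3$, which gives the claim. $\square$

## C Constructions

Assume (A1). In this appendix, the constants and the shifts depend on $s$ only through $\lambda$, $R$ and an upper bound for $\sup_{\Omega_R}|s|$.

### C.1 Selecting shifts on a quadric

Write $e_\xi(r)=e^{i\xi\cdot r-|\operatorname{Im}\xi|}$, and let $\|\nu\|$ denote the total variation of a measure. The next lemma uses the classical maximal-volume selection.

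**Lemma 4.** *Let $E$ be a nonempty compact subset of $\{\xi\cdot\xi=t,\ |\xi|\le\Lambda\}$, and let $N\ge\Lambda$ be a positive integer. There are at most $(N+1)^2$ points of $E$ with the following property. For every complex measure $\nu$ on $E$, some model on these points has mass at most $(N+1)^2\|\nu\|$ and differs from $\int e_\xi\,d\nu$ on $\Omega$ by at most*

$$2(N+1)^2\|\nu\|(e\Lambda/N)^N.$$

*Proof.* Let $p_\xi$ be the Taylor polynomial of $e_\xi$ of degree $N$ in $r$. On $\Omega$,

$$|e_\xi-p_\xi|\le\sum_{j>N}\Lambda^j/j!\le(e\Lambda/N)^N.$$

On $E$ we can eliminate $\xi_3^2$, so the monomials $\xi^\alpha$ with $|\alpha|\le N$ span at most $(N+1)^2$ dimensions. By equality of row and column rank, the same holds for $\{p_\xi:\xi\in E\}$.

Choose a basis from this compact family that maximizes the absolute determinant. By Cramer's rule, each $p_\xi$ has coordinates of modulus at most one in that basis. Integrate this expansion against $\nu$, and replace each Taylor polynomial by its exponential. $\square$

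### C.2 Complex shifts

**Proposition 3.** *Error $\varepsilon$ is attained with $O(n^2)$ complex shifts of norm $O(n)$ and mass $O(n^2)$.*

*Proof.* Take a smooth cutoff $\chi$ supported in the interior of $\Omega_R$ and equal to one on $\Omega_{R'}$, where $R'>1$. On $\Omega$ we have $s=G_\lambda*g$, with $g=-(\Delta+\lambda)(\chi s)$. The function $g$ is supported in $|y|\ge R'$, and $\|g\|_1\le C$.

For such $y$ and $r\in\Omega$, Weyl's classical plane-wave formula reads

$$G_\lambda(r-y)=\frac1{8\pi^2}\int_{y^\perp}\frac{e^{-\gamma|y|}}{\gamma}\,e^{i\xi\cdot r}\,d\eta,\qquad\gamma=\sqrt{|\eta|^2-\lambda},\quad\xi=\eta-i\gamma\frac y{|y|}.$$

Here $\operatorname{Re}\gamma\ge0$, and for $\lambda>0$ the root is the limit from $\operatorname{Im}\lambda>0$. We have $\xi\cdot\xi=\lambda$ and $|\operatorname{Im}\xi|=\operatorname{Re}\gamma\ge|\eta|-\sqrt{|\lambda|}$.

The weight of $e_\xi$ in this integral is at most $e^{-(R'-1)\operatorname{Re}\gamma}/|\gamma|$ in modulus. This is integrable in $\eta$ and has an exponential tail. Truncate at $|\eta|\le Cn$ and integrate against $g$. This approximates $s$ within $\varepsilon/2$ by $\int e_\xi\,d\nu$, where $\|\nu\|\le C$ and $\nu$ is supported in $\{\xi\cdot\xi=\lambda,\ |\xi|\le\Lambda\}$ with $2n\le\Lambda\le Cn$. Apply Lemma 4 with $N=\lceil e^2\Lambda\rceil$. $\square$

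### C.3 A real lattice

**Proposition 4.** *Error $\varepsilon$ is attained with $O(n^3)$ shifts from $(\pi/R)\mathbb Z^3$ and mass $O(1)$.*

*Proof.* Choose $h>0$ with $1+2h<R$. Let $N=\lceil2n\rceil$ and $\chi=\mathbf 1_{\Omega_{1+h}}*\psi_N$, so that $\chi=1$ on $\Omega$. By analyticity of $s$ and the Leibniz rule, $\chi s$ obeys derivative bounds of the form (4). Its Fourier coefficients on $[-R,R]^3$ are thus at most

$$C\min\left\{(1+|\xi|)^{-4},\ (C_4N/|\xi|)^N\right\}.$$

Their magnitudes have sum $O(1)$. Those with $|\xi|>eC_4N$ contribute at most $CN^3e^{-N}\le\varepsilon$. Keep the others. $\square$

### C.4 Concentric real spheres

**Proposition 5.** *Let $2\le T\le n$ and $\tau=ne^{-T}$, with $\tau^2\ge|\lambda|$. Error $\varepsilon$ is attained with at most $Cn^3/T$ real shifts and mass at most $e^{C_*nT}$, where $C_*\ge1$ is a constant. If $\lambda>0$, it is also attained with $O(n^2)$ real shifts and mass $e^{O(n\log n)}$.*

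*Proof.* *Step 1: varying the wavenumber.* Separation of variables gives

$$s(r)=\sum_{j\ge0}Y_j(r)\varphi_j(\lambda|r|^2),$$

where $Y_j$ is a homogeneous harmonic polynomial of degree $j$. Choose $R'\in(1,R)$ such that no $\varphi_j(\lambda R'^2)$ vanishes; only countably many radii are excluded. These numbers tend to one, so they are bounded away from zero. Projection onto spherical harmonics at radius $R'$ gives $\sup_\Omega|Y_j|\le C(2j+1)R'^{-j}$.

For a suitable $K=O(n)$, the family

$$s_t(r)=\sum_{j\le K}Y_j(r)\varphi_j(t|r|^2)$$

satisfies $|s-s_\lambda|\le\varepsilon/3$ on $\Omega$. It is entire in $t$, with $|s_t|\le Ce^{\sqrt{|t|}}$ on $\Omega$.

*Step 2: extrapolation.* Let $M=\lceil3n/T\rceil$ and $t_p=(1+p/M)\tau^2$ for $1\le p\le M$. Let $\omega_p$ be the values at $\lambda$ of the Lagrange basis polynomials for these nodes. Since $|\lambda-t_p|\le3\tau^2$,

$$\sum_p|\omega_p|\le\sum_p\frac{(3M)^{M-1}}{(p-1)!\,(M-p)!}=\frac{(6M)^{M-1}}{(M-1)!}\le(6e)^M.$$

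The circle $|t|=n^2$ encloses $\lambda$ and all the nodes, at distance at least $n^2/2$. Hermite's remainder formula gives, on $\Omega$,

$$\Big|s_\lambda-\sum_p\omega_ps_{t_p}\Big|\le Ce^n(6e^{-2T})^M\le Ce^{n-TM}\le\varepsilon/3.$$

*Step 3: one sphere per node.* For $t>0$, the Funk–Hecke formula is

$$Y_j(r)\varphi_j(t|r|^2)=\frac{(2j+1)!!}{(i\sqrt t)^j}\int_{\mathbb S^2}Y_j(\vartheta)\,e^{i\sqrt t\,\vartheta\cdot r}\,\frac{d\vartheta}{4\pi}.$$

Thus $s_t=\int e_\xi\,d\nu_t$ for a measure on the real sphere $|\xi|=\sqrt t$, with

$$\|\nu_t\|\le C\sum_{j\le K}\left(\frac{2K+1}{\sqrt t}\right)^j. \tag{9}$$

Since $\sqrt{t_p}\ge ne^{-T}$, we obtain $\sum_p|\omega_p|\|\nu_{t_p}\|\le e^{C_5nT}$.

Apply Lemma 4 on each sphere, with $\Lambda=2\tau$ and $N=\lceil(C_5+2e)n\rceil$. Then $(e\Lambda/N)^N\le e^{-TN}$, so the added error is at most $2(N+1)^2e^{C_5nT-TN}\le\varepsilon/3$. There are at most $M(N+1)^2\le Cn^3/T$ shifts, and the mass is at most $(N+1)^2e^{C_5nT}\le e^{C_*nT}$.

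*The lossless case.* If $\lambda>0$, omit Step 2. Eq. (9) gives $\|\nu_\lambda\|\le e^{Cn\log n}$. Apply Lemma 4 with $\Lambda=\sqrt\lambda$ and $N=\lceil C'n\rceil$. For large $C'$, the factor $(e\Lambda/N)^N\le n^{-N}$ makes the added error at most $\varepsilon/3$. $\square$

## D Proofs of the Theorems

### D.1 Theorems 1 and 3

*Lower bounds.* Lemma 2 gives $L\ge cn^2$ in every row of Table 1. Proposition 1 gives $L_{\mathbb R}\ge cn^4/b$ when $\lambda=0$ or $b\le cn\log n$. For $\lambda\notin[0,\infty)$, Proposition 2 gives $L_{\mathbb R}\ge cn^3/\log n$ for every $b$. This also dominates a constant multiple of $n^4/b$ when $b>cn\log n$. All three results use only the mean absolute error.

*Upper bounds.* Proposition 3 gives the complex row, since its mass is at most $n^3\le B$.

For real shifts with $b<4C_*n$, Proposition 4 gives $O(n^3)=O(n^4/b)$ shifts. For $b\ge4C_*n$, apply Proposition 5 with

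$$T=\min\left\{\frac b{2C_*n},\ T_{\max}\right\},\qquad T_{\max}=\begin{cases}n,&\lambda=0,\\ \tfrac12\log n,&\lambda\ne0.\end{cases}$$

Its hypotheses hold for small $\varepsilon$. The mass is at most $e^{b/2}\le B$, and the count is $O(n^4/b+n^3/T_{\max})$. This proves rows two to four. The last statement of Proposition 5 gives row five, and Theorem 1 follows.

For Theorem 3, take $b=(A+1)n$ in Proposition 1. Then $b/J$ is bounded in terms of $A$, so $\tau\ge2c_An$ for some $c_A>0$. In particular $\tau^2\ge4|\lambda|$ for small $\varepsilon$, and $L\ge cn^3/(A+1)$. $\square$

### D.2 Theorem 2

For any model, Gaussian integration gives

$$y^{\rm pred}(k)=\int_{\mathbb R^3}u(r)\rho(r)e^{-i2\pi k\cdot r}\,dr.$$

*Part 1.* Take the model of Proposition 3 with error $\varepsilon/2$, and let $1\le B=O(n^2)$ bound its mass. Write $\sigma=\sigma_\varepsilon$, and choose $c$ so small that

$$\frac1{4\sigma^2}\ge\max_\ell|\operatorname{Im}\xi_\ell|,\qquad3Be^{-1/(16\sigma^2)}\le\frac\varepsilon2.$$

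By linearity it suffices to treat one primitive with $w=1$. It is the density of $r=\mu+\Sigma^{1/2}Z$, where $Z$ is standard normal. The part of the error from $\Omega$ is at most $\varepsilon/2$. Outside $\Omega$, use $|r|-1\le\sigma|Z|-1/2$ to get

$$|u(r)|\le Be^{(|r|-1)/(4\sigma^2)}\le B\exp\left[\frac{|Z|}{4\sigma}-\frac1{8\sigma^2}\right]\le B\exp\left[\frac{|Z|^2}4-\frac1{16\sigma^2}\right].$$

Since $\mathbb Ee^{|Z|^2/4}=2^{3/2}<3$, the exterior contributes at most $\varepsilon/2$.

*Part 2.* For a primitive of scale $\sigma\le\sigma_\varepsilon$ centered at $\mu$,

$$y^{\rm pred}(0)=\sum_\ell\beta_\ell e^{-\sigma^2|\xi_\ell|^2/2}e^{i\xi_\ell\cdot\mu}.$$

As a function of $\mu$, this is a model with the same shifts and no larger mass.

Markov's inequality gives $\Pr(\sigma|Z|>1/2)\le3e^{-1/(16\sigma^2)}\le\varepsilon$. The mean value formula on $\mu+\Omega_{1/2}\subset\Omega$ then yields $y(0)=m_\sigma s(\mu)+O(\varepsilon)$. Here $m_\sigma$ is independent of $\mu$ and tends to one as $\sigma\to0$.

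Dividing by $m_\sigma$ gives a model with $L$ real shifts, mass at most $2\varepsilon^{-A}$ and error $O(\varepsilon)$ on $\Omega_{1/2}$. The rescaled sensitivity $s(r/2)$ satisfies (A2) with parameter $\lambda/4$. Theorem 3, applied with exponent $A+1$, completes the proof. $\square$

### D.3 Theorem 4

Let $\Gamma$ be a periodic real-analytic parameterization of the wire. The Biot–Savart law has the form

$$s(r)=\oint v(\theta)\cdot\nabla_r|r-\Gamma(\theta)|^{-1}\,d\theta$$

for an analytic vector function $v$. The integrand is holomorphic and bounded in a fixed strip in $\theta$, uniformly for $r\in\Omega$. The trapezoidal rule with $O(n)$ nodes therefore has error at most $\varepsilon/3$.

Replace each partial derivative by a difference quotient of step $c\varepsilon$, adding error at most $\varepsilon/3$. This leaves $O(n)$ kernels $|r-y|^{-1}$, with total coefficient magnitude $O(1/\varepsilon)$.

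For all these kernels and all $r\in\Omega$, the variable $z=e^{-|r-y|^2}$ lies in a fixed compact subinterval of $(0,1)$. The function $z^{-1}(-\log z)^{-1/2}$ is analytic near that interval. Its Chebyshev truncation of degree $O(n)$ has error at most $c\varepsilon^2$ and monomial coefficients of size $e^{O(n)}$.

Multiplying by $z$ approximates each kernel by $O(n)$ isotropic Gaussians $e^{-j|r-y|^2}$, $j\ge1$. Summing over the kernels gives $O(n^2)$ Gaussians, total error at most $\varepsilon$, and total amplitude $e^{O(n)}$. $\square$
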